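# Nearly linear cost preconditioners for saddle point systems with trace constraints coupling Stokes flow and dense immersed structures

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider Stokes flow of constant viscosity in a convex polygon or polyhedron, discretized on nested quasi-uniform meshes. The flow is coupled by a trace constraint to a linear elastic structure that may fill the domain down to the mesh scale. We assume an inf-sup condition for the constraint and verify it for several fitted and unfitted couplings. We then construct a block diagonal preconditioner whose condition number is bounded independently of the mesh size, the fluid parameters, and the stiffness and density of the structure. For filaments, and for membranes satisfying a packing condition, any local symmetric positive semidefinite force law is allowed, and the cost is $O(N\log^{5/2}N)$. For arbitrarily connected networks of Laplacian springs or rigidly jointed beams, a randomized construction costs $N\log^{O(1)}N$, times the slenderness in the case of beams.

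**Key words.** preconditioning, saddle point problem, Lagrange multipliers, immersed boundary method, multigrid

**AMS subject classifications.** 65F08, 65N55, 74F10

## 1. Introduction

The subject of this paper is the linear system that couples an incompressible fluid in $\Omega\subset\mathbb R^d$, $d=2,3$, to a thin elastic structure $\Gamma\subset\Omega$:

$$
\begin{aligned}
\alpha u-\nu\Delta u+\nabla\pi+\epsilon\delta_\Gamma p&=f &&\text{in }\Omega,\\
\nabla\cdot u&=0&&\text{in }\Omega,\\
Kv-p&=g&&\text{on }\Gamma,\\
\epsilon u-v&=0&&\text{on }\Gamma,
\end{aligned}\tag{1.1}
$$

with $u=0$ on $\partial\Omega$. Here $u$ and $v$ are the velocities of fluid and structure, $\pi$ is the pressure, and the multiplier $p$ is the force exchanged on $\Gamma$. The stiffness operator $K$ is symmetric and positive semidefinite. Such a system is solved in each step of a semi-implicit immersed boundary method [24], where $\alpha\ge0$ is the inverse time step. Our interest is in dense structures, such as fiber suspensions, blood cells and cross-linked gels. These can have as many unknowns as the fluid.

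Kuchta, Nordaas, Verschaeve, Mortensen and Mardal [16] studied the scalar analogue of (1.1), without pressure and with $K=-\Delta_\Gamma$, for a fixed $\Gamma$ in the plane. By operator preconditioning [23] they obtained two $\epsilon$-robust methods, the $Q$-cap and the $W$-cap preconditioner. They named fluid–filament interaction as an application. As future work they listed $3d$–$1d$ coupling, multiple subdomains, different physics and unfitted meshes. The $Q$-cap method was carried over to $3d$–$1d$ problems in [15], but its constants depend on $\Gamma$. The $W$-cap method moves the difficulty into one augmented block, which is passed to algebraic multigrid.

Related augmented Lagrangian preconditioners are developed in [4, 10]. Multigrid methods for the implicit immersed boundary equations are given in [13, 5, 12]. In particular, Gruninger and Griffith [12] report nearly grid-independent iteration counts for tether, membrane and beam forces. Complex geometry has been analyzed for scalar problems under geometric assumptions [14], and for Stokes flow between fixed walls [26]. We know of no method with a proved nearly linear cost for dense deformable structures in an incompressible fluid.

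We give such a method in Theorem 2.1. The domain is convex, the meshes are nested and quasi-uniform, and the discrete constraint satisfies the inf-sup condition (A4). Three classes of structures are covered:

* filaments, loops and trees, in any number and with an arbitrary local force law;
* membranes with an arbitrary local force law, under a packing condition that admits dense suspensions of cells;
* networks of Laplacian springs or rigidly jointed beams, with arbitrary connectivity and stiffnesses. Here the method is randomized, and its cost is linear in the slenderness of the beams.

The argument has three steps. First, with weak norms on both multipliers, the system reduces to $-\Delta+D$. The operator $D$ accounts for the structure and for incompressibility. It is nonlocal and may be very irregular, but $0\le D\lesssim h^{-2}$ in $L^2$.

Second, we multiply the viscosity by four on each coarser mesh. Then $D$ is a small perturbation at the mesh scale on every level, and a W-cycle is a good preconditioner for *every* such $D$. The factor four lost per level is exactly what a quadratic Chebyshev polynomial recovers.

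Third, the cycle visits level $j$ about $2^j$ times. We show that the structure, as seen from the coarse levels, can be compressed enough to pay for these visits.

The polynomial cycle is the borderline case of the algebraic multilevel iteration of Axelsson and Vassilevski [3]. Chains of increasingly regularized operators are also familiar from randomized linear algebra [20]. The new ingredients are the rescaled hierarchy and its combination with the compression of the structure.

The paper is organized as follows. Section 2 describes the discrete problem and states the main theorem. The block preconditioner is analyzed in §3 and its multilevel realization in §4. Section 5 bounds the costs and completes the proof.

## 2. Preliminaries

We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $L^2(\Omega)$, and $|u|_1=\|\nabla u\|$. A quadratic form is identified with its matrix, $A(x)=|x|_A^2=x^\top Ax$. The notation $A\approx_\eta B$ means $e^{-\eta}A\le B\le e^{\eta}A$. Inequalities between forms persist when both are minimized over some of the variables.

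Constants in $\lesssim$, $\simeq$ and $O(\cdot)$ depend only on $\Omega$, the mesh regularity, and the constants implicit in the assumptions below. The algorithm is given bounds for these constants, and $h$ is assumed to lie below a threshold determined by them. Costs are numbers of exact arithmetic operations.

We repeatedly use the Chebyshev iteration in the following form. If $H^{-1}\le X\le\kappa H^{-1}$ and $0<\zeta<1$, then $O(\sqrt\kappa\log(2/\zeta))$ products with $X$ and $H$ realize a symmetric operator $Z$ with

$$(1-\zeta)H^{-1}\le Z\le H^{-1}.\tag{2.1}$$

### 2.1. The discrete problem

Let $\Omega$ be a convex polygon or polyhedron. Let $\mathcal T_0,\dots,\mathcal T_J$ be nested shape regular simplicial meshes, numbered from fine to coarse. The elements of $\mathcal T_j$ have diameter at most $h_j=2^jh$ and at least a fixed multiple of $h_j$. We assume $h_J\simeq1$ and set $N_j=h_j^{-d}$.

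Let $P_j$ be the continuous piecewise linear functions on $\mathcal T_j$ with mean zero. For $j\ge1$, let $U_j\subset H^1_0(\Omega)^d$ be the continuous piecewise linear vector fields. The velocity space $U_0\supset U_1$ is that of the MINI element [1] or the Taylor–Hood element, and the pressure space is $P_0$. The local bases of $U_j$ are scaled so that the Euclidean norm of the coefficients is equivalent to $\|\cdot\|$.

Rescaling equations and unknowns multiplies $K$ by a positive number and allows us to take $\epsilon=1$ and $\nu+\alpha h^2=1$. Then $\alpha\le h^{-2}$, and the inverse inequality gives

$$A(u):=\nu|u|_1^2+\alpha\|u\|^2\simeq|u|_1^2+\alpha\|u\|^2,\qquad u\in U_0.\tag{2.2}$$

The structure is a graph whose nodes $a$ have positions $x_a\in\Omega$. It has $m$ nodes and edges in total, and $N=N_0+m$ is the size of the problem. Each node carries a vector $v_a$ of $O(1)$ unknowns. The matrix $K$ is symmetric positive semidefinite, and $K_{ab}=0$ unless $a=b$ or $ab$ is an edge. At node $a$ the constraint reads

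$$T_au-R_av_a-c_ap_a=0 .$$

Here $T_a$ and $R_a$ are linear maps into a space of dimension $O(1)$. The constraint is exact if $c_a=0$ and allows slip if $c_a>0$. We write $T$ and $R$ for the assembled maps.

With $w=(u,v)$ and $q=(\pi,p)$, the system matrix is

$$
\mathbb A=\begin{bmatrix}A_0&B^\top\\ B&-C\end{bmatrix},\qquad
\begin{aligned}
A_0(w)&=A(u)+K(v),\qquad C(q)=\textstyle\sum_ac_a|p_a|^2,\\
q^\top Bw&=(\nabla\pi,u)+p^\top(Tu-Rv).
\end{aligned}
$$

We choose weights $\gamma_a>0$, put $G=\operatorname{diag}(\gamma_aI)$, and define

$$Q(q)=h^2|\pi|_1^2+|p|^2_{G^{-1}} .$$

The following assumptions are made throughout.

**(A1)** Edges have length $O(h)$, and $|T_au|\lesssim\max_{B_a\cap\Omega}|u|$ for a ball $B_a$ of radius $O(h)$ about $x_a$.

**(A2)** The weights of the nodes in any ball of radius $h$ sum to $O(h^{d-2})$, and $0\le c_a\le\gamma_a^{-1}$.

**(A3)** The matrix $\hat K=K+R^\top GR$ is positive definite.

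**(A4)** For all $q=(\pi,p)$,
$$|q|_Q\lesssim\sup_{u\in U_0}\frac{(\nabla\pi,u)+p^\top Tu}{h^{-1}\|u\|}+|q|_C .$$

Assumption (A3) is necessary for $\mathbb A$ to be invertible, and it allows freely floating structures. Assumption (A4) does not involve $K$. Sufficient conditions for it are given in §3.1. From (A1), (A2) and the inverse inequality,

$$|Tu|_G^2\lesssim h^{-2}\|u\|^2,\qquad u\in U_0.\tag{2.3}$$

### 2.2. Three classes of structures

**(S1) Filaments.** The graph has bounded treewidth.

This includes any disjoint union of open or closed curves with stencils of bounded width, and any forest. The entries of $K$ are unrestricted, so the filaments may be tethered, or arbitrarily close to inextensible or rigid.

**(S2) Membranes.** Here $d=3$. Each component of the graph is carried by a given planar graph of bounded degree, such as a triangulated sphere, and its edges join nodes that are $O(1)$ steps apart in that planar graph. Component $i$ has $n_i$ nodes and lies in a ball of radius $\rho_ih$, where

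$$\rho_i\ge1,\qquad n_i\lesssim\rho_i^2,\qquad\textstyle\sum_i\rho_i^3\lesssim N_0 .$$

The last condition holds if the membranes enclose disjoint regions of volume $\simeq(\rho_ih)^3$. Again the entries of $K$ are unrestricted.

For the third class, let $r(x)=b+\omega\times x$ be an infinitesimal rigid motion, with $\omega\times x=\omega x^\perp$ if $d=2$. Put $|r|_{x,\ell}^2=|r(x)|^2+\ell^2|\omega|^2$. Then

$$|r|_{y,\ell}\le\Big(1+\frac{|x-y|}{\ell}\Big)|r|_{x,\ell},\qquad |r|^2_{x,\ell}\le|r|^2_{x,2\ell}\le4|r|^2_{x,\ell}.\tag{2.4}$$

A *frame of length $\ell$* is a quadratic form in rigid motions $v_a$ attached to the nodes of a graph,

$$\Phi(v)=\sum_{e=ab}k_e\,|v_a-v_b|^2_{x_e,\ell},\qquad k_e>0 .$$

We call $x_e$ the anchor of $e$. One end of an edge may be the *ground*, an extra node without position whose motion is zero.

**(S3) Networks.** The $v_a$ are rigid motions with rotations $\omega_a$, and $\Phi\le K\le\sigma^2\Phi$ for a given frame $\Phi$ of length $h$. Its edges are edges of the structure or edges to the ground, each anchored at one of its ends. Further,

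$$R_av_a=(v_a(x_a),h\omega_a),\qquad T_au=(\bar u_a,h\bar\omega_a),$$

where $\bar u_a$ and $\bar\omega_a$ are values of $u$ and $\frac12\operatorname{curl}u$ at $x_a$, or weighted averages over $B_a\cap\Omega$. We also admit the same model with all rotations deleted. Then $\Phi$ is a weighted graph Laplacian plus a nonnegative diagonal in each component, and we speak of Laplacian springs.

In (S3) the connectivity and the $k_e$ are arbitrary. For rigidly jointed beams of length $\simeq h$, the slenderness $\sigma$ is of the order of the largest ratio of length to thickness.

**Theorem 2.1.** *Assume (A1)–(A4) and one of (S1)–(S3). Then one can construct a symmetric positive definite block diagonal operator $\mathbb B$ such that all eigenvalues of $\mathbb B\mathbb A$ satisfy $|\lambda|\simeq1$.*

1. *In cases (S1) and (S2) the construction is deterministic. The setup costs $O(N\log N)$, and one application of $\mathbb B$ costs $O(N\log^{5/2}N)$.*
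2. *In case (S3) the construction succeeds with probability at least $1-1/N$. The setup costs $O(N\log^cN)$ and one application costs $O(\sigma N\log^cN)$, where $c$ is an absolute constant.*

Consequently the minimal residual method reduces the preconditioned residual by a factor $\delta$ in $O(\log(2/\delta))$ iterations.

Some restriction on $K$ must be expected. A very stiff structure hardly feels the fluid, so (1.1) contains the problem $Kv=g$ as a limit. For general trusses that problem is as hard as general sparse linear systems [19].

## 3. $W$-cap preconditioner

As in the $W$-cap method of [16], and in the augmented norms of [2, 23], we compensate for the weak multiplier norm by strengthening the primal norm. Let $\Pi_j$ be the $L^2$ projection onto $\nabla P_j$. We set $W=A_0+B^\top Q^{-1}B$, that is,

$$W(u,v)=A(u)+h^{-2}\|\Pi_0u\|^2+K(v)+|Tu-Rv|_G^2 .\tag{3.1}$$

This form is positive definite by (A3).

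**Theorem 3.1.** *Under (A1)–(A4), the eigenvalues of $\operatorname{diag}(W,Q)^{-1}\mathbb A$ satisfy $1\lesssim|\lambda|\le2$.*

*Proof.* The upper bound follows from $A_0\le W$, $C\le Q$ and $|Bw|_{Q^{-1}}\le|w|_W$.

For the lower bound let $(f,g)=\mathbb A(w,q)$, and put

$$\xi^2=W(w)+Q(q),\qquad\rho^2=|f|^2_{W^{-1}}+|g|^2_{Q^{-1}},\qquad e^2=A_0(w)+C(q).$$

Then $e^2=f^\top w-g^\top q\le\rho\xi$. From $Bw=g+Cq$ and $B^\top q=f-A_0w$ we get

$$|Bw|_{Q^{-1}}\le\rho+e,\qquad|B^\top q|_{W^{-1}}\le\rho+e .$$

The first estimate gives $|w|_W\le\rho+2e$. By (2.2), (2.3) and the inverse inequality, $|(u,0)|_W\lesssim h^{-1}\|u\|$. Hence (A4) and the second estimate give $|q|_Q\lesssim\rho+e$. Altogether $\xi\lesssim\rho+\sqrt{\rho\xi}$, and so $\xi\lesssim\rho$. ∎

### 3.1. Stable couplings

**Lemma 3.2.** *For the MINI element, (A4) holds in each of the following cases.*

1. *Fitted exact constraint. The nodes are distinct interior vertices of $\mathcal T_0$, $T_au=u(x_a)$, $c_a=0$ and $\gamma_a=h^{d-2}$.*
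2. *Unfitted exact constraint. The nodes are at distance at least $4h$ from each other and from $\partial\Omega$, $c_a=0$ and $\gamma_a=h^{d-2}$. Either $T_au=u(x_a)$ or $T_au=(u(x_a),\frac h2\operatorname{curl}u(x_a))$, with the curl taken on an element containing $x_a$.*
3. *Constraint with slip. The nodes, maps and weights are arbitrary subject to (A1) and (A2), and $c_a=\gamma_a^{-1}$.*

*Proof.* Let $s$ be the right-hand side of (A4). We first show $|p|_{G^{-1}}\lesssim s$. This is immediate in case 3.

In the other cases we construct, for each node $a$ and vector $y$, a field $\phi\in U_0$ supported within $O(h)$ of $x_a$ such that

$$|\phi|\lesssim|y|,\qquad T_a\phi=y,\qquad T_b\phi=0\ \ (b\ne a),\qquad\phi\perp\nabla P_0 .$$

In case 1, take $y$ times the hat function of $x_a$ and subtract bubbles so that the mean vanishes on every element.

In case 2, take a rigid motion $r$ with $T_ar=y$, constant if rotations are not coupled. Cutting off its vector potential gives a smooth solenoidal field $\psi$ that equals $r$ within distance $h$ of $x_a$ and vanishes beyond distance $2h$. Let $\phi$ be the linear interpolant of $\psi$, corrected by bubbles to have the same element means as $\psi$. Then $(\nabla\pi,\phi)=(\nabla\pi,\psi)=0$, and $\phi=\psi$ on every element that contains a node.

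Let $u$ be the sum of these fields for $y=\gamma_a^{-1}p_a$. The numerator in (A4) equals $|p|_{G^{-1}}^2$. The supports have bounded overlap, so $h^{-1}\|u\|\lesssim|p|_{G^{-1}}$. This proves the bound on $p$.

Finally, test with $u=h^2b\nabla\pi$, where $b$ is the sum of the element bubbles. Then $(\nabla\pi,u)\gtrsim h^2|\pi|_1^2$ and $h^{-1}\|u\|\lesssim h|\pi|_1$. With (2.3) we obtain $h|\pi|_1\lesssim s+|p|_{G^{-1}}\lesssim s$. ∎

Case 1 is the discrete constraint of [16], up to a change of basis for the multiplier. The structure may pass through every interior vertex of the mesh.

### 3.2. Relation to a Schur complement in the fluid

Minimizing (3.1) over $v$ gives

$$W_*(u)=A(u)+h^{-2}\|\Pi_0u\|^2+F(u),\qquad F(u)=\min_v\big(K(v)+|Tu-Rv|_G^2\big).\tag{3.2}$$

The choice $v=0$ and (2.3) show that, however stiff the structure is,

$$0\le F(u)\lesssim h^{-2}\|u\|^2 .\tag{3.3}$$

**Lemma 3.3.** *Let $Z$ be symmetric with $(1-h)\hat K^{-1}\le Z\le\hat K^{-1}$, and let $E=ZR^\top GT$. Then*

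$$W^{-1}\simeq\begin{bmatrix}I\\E\end{bmatrix}W_*^{-1}\begin{bmatrix}I&E^\top\end{bmatrix}+\begin{bmatrix}0&0\\0&Z\end{bmatrix}.$$

*Proof.* With $E^*=\hat K^{-1}R^\top GT$ we have $W(u,v)=W_*(u)+\hat K(v-E^*u)$. Setting $v=0$ shows $|E^*u|_{\hat K}\le|Tu|_G$. Since $E^*-E=(I-Z\hat K)E^*$,

$$|(E^*-E)u|_{\hat K}\le h|Tu|_G\lesssim\|u\|\lesssim|u|_{W_*}.$$

Thus $W(u,v)\simeq W_*(u)+|v-Eu|^2_{Z^{-1}}$. The claim follows by inverting both forms. ∎

## 4. Multilevel preconditioner

It remains to precondition $W_*$. We begin with an algebraic lemma, cf. [3].

**Lemma 4.1.** *Let $H_0,\dots,H_L$ be positive definite matrices. Suppose that for $j<L$ there are matrices $Y_j\ge0$ and $E_j$ with*

$$H_j^{-1}\le Y_j+E_jH_{j+1}^{-1}E_j^\top\le4e^{c/L}H_j^{-1},\tag{4.1}$$

*where $c\ge0$. Then there is a symmetric $X_0$ with $H_0^{-1}\le X_0\le e^c(L+1)H_0^{-1}$. Its application uses $O(2^j)$ products with each of $H_j$, $Y_j$, $E_j$, $E_j^\top$, and $2^L$ solves with $H_L$.*

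*Proof.* Set $X_L=H_L^{-1}$ and $\kappa_L=1$. Given $H_{j+1}^{-1}\le X_{j+1}\le\kappa_{j+1}H_{j+1}^{-1}$, put

$$b=4e^{c/L}\kappa_{j+1},\qquad M=Y_j+E_jX_{j+1}E_j^\top,\qquad X_j=\frac{(1+b)M-MH_jM}{b}.$$

The spectrum of $MH_j$ lies in $[1,b]$. The function $\lambda(1+b-\lambda)/b$ maps this interval into $[1,\kappa_j]$, where

$$\kappa_j=\frac{(1+b)^2}{4b}\le e^{c/L}\kappa_{j+1}+1 .$$

Hence $H_j^{-1}\le X_j\le\kappa_jH_j^{-1}$, and $\kappa_0\le e^c(L+1)$. One application of $X_j$ calls $X_{j+1}$ twice. ∎

### 4.1. The Laplacian with a bounded nonlocal perturbation

The next theorem assumes no locality or smoothness of the forms $D_j$.

**Theorem 4.2.** *Let $t\ge J$, and let $H_j(u)=t4^j|u|_1^2+D_j(u)$ on $U_j$ for $0\le j\le J$. Suppose that, for a constant $c_0$,*

$$0\le D_j(u)\le c_0h^{-2}\|u\|^2\quad\text{on }U_j,\qquad e^{-c_0/J}H_j\le H_{j+1}\le4e^{c_0/J}H_j\quad\text{on }U_{j+1}.\tag{4.2}$$

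*Then there is a symmetric $X_0$ with $H_0^{-1}\le X_0\lesssim JH_0^{-1}$. Its application uses $O(2^j\sqrt J)$ products with $H_j$ for each $j$, and $O(\sqrt JN_0)$ further operations.*

*Proof.* Fix $j<J$ and write $H=H_j$. By the inverse inequality, the eigenvalues of the matrix $H$ are at most some $\lambda\simeq th^{-2}$.

Let $\mu=\lceil\sqrt J\rceil$. We smooth with the Chebyshev polynomial $s$ of degree $\mu$ (see [22]) defined by

$$s(\sin^2\varphi)=\frac{\sin((2\mu+1)\varphi)}{(2\mu+1)\sin\varphi}.$$

It satisfies $s(0)=1$, and $|s(x)|\le1$, $\sqrt x\,|s(x)|\le1/(2\mu+1)$ on $[0,1]$. Thus $S=s(H/\lambda)$ obeys

$$|Su|_H\le|u|_H,\qquad|Su|_H\lesssim\sqrt{t/J}\;h^{-1}\|u\|.\tag{4.3}$$

Let $u\in U_j$ be $H$-orthogonal to $U_{j+1}$. Write $u=y+z$, where $y\in U_{j+1}$ is the Ritz projection of $u$ for the *Laplacian*. Since $\Omega$ is convex, the Aubin–Nitsche lemma gives

$$\|z\|\lesssim h_j|u|_1\le ht^{-1/2}|u|_H.\tag{4.4}$$

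The two orthogonality relations yield $H(y)=-z^\top Hy=-z^\top D_jy$. Hence $|y|_H\le|z|_{D_j}\lesssim h^{-1}\|z\|$. Combining this with (4.3) and (4.4),

$$|Su|_H\le|y|_H+|Sz|_H\lesssim(t^{-1/2}+J^{-1/2})|u|_H\lesssim J^{-1/2}|u|_H.\tag{4.5}$$

Let $I_j$ be the matrix of the inclusion $U_{j+1}\subset U_j$. Put $\bar H=I_j^\top HI_j$ and

$$M(X)=(I-S^2)H^{-1}+SI_jXI_j^\top S .$$

The first term is positive semidefinite, and it is a polynomial in $H$ of degree $2\mu-1$. We have $I-M(\bar H^{-1})H=SP^\perp S$, where $P^\perp$ is the $H$-orthogonal projection onto the complement of $U_{j+1}$. By (4.5), the spectrum of this operator lies in $[0,\eta]$ for some $\eta\lesssim1/J$. Therefore, for $k\ge1$,

$$\bar H^{-1}\le X\le k\bar H^{-1}\quad\Longrightarrow\quad(1-\eta)H^{-1}\le M(X)\le kH^{-1}.$$

By (4.2) we may take $X=4e^{c_0/J}H_{j+1}^{-1}$ and $k=4e^{2c_0/J}$. Then $(1-\eta)^{-1}M(X)$ has the form required in (4.1), with $L=J$ and $c\lesssim1$.

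Lemma 4.1 now gives the result. The matrix $H_J$ has bounded size and is inverted in the setup. Transfers and vector operations cost $\sqrt J\sum_j2^jN_j\lesssim\sqrt JN_0$. ∎

### 4.2. Coarse operators for the coupled problem

The following proposition disposes of incompressibility and states what is needed from the structure.

**Proposition 4.3.** *Let $t\ge J$. Suppose that positive semidefinite forms $F_j$ on $U_0$ and $\tilde F_j$ on $U_j$, $0\le j\le J$, satisfy*

$$F_j\le F_{j+1}\le4F_j,\qquad F(u)\lesssim F_0(u)+|u|_1^2,\qquad F_0(u)\lesssim t\big(F(u)+|u|_1^2\big),\tag{4.6}$$

*and, for $u\in U_j$,*

$$\tilde F_j(u)\lesssim h^{-2}\|u\|^2,\qquad|\tilde F_j(u)-F_j(u)|\lesssim J^{-1}\big(t4^j|u|_1^2+F_j(u)\big).\tag{4.7}$$

*Let $\tau_j$ be the cost of a product with $\tilde F_j$. Then there is a symmetric $X_0$ with $t^{-1}W_*^{-1}\lesssim X_0\lesssim JW_*^{-1}$, whose application costs*

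$$O\Big(\sqrt J\Big(N_0\log J+\sum_j2^j\tau_j\Big)\Big).$$

*Proof.* For $u\in U_0$ write $(\Pi_0-\Pi_j)u=\nabla\chi$ with $\chi\in P_0$. Since $\nabla\chi\perp\nabla P_j$, the Aubin–Nitsche lemma for the Neumann problem gives $\|\chi\|\lesssim h_j|\chi|_1$. Moreover $|\chi|_1^2=(u,\nabla\chi)=-(\nabla\cdot u,\chi)$. It follows that

$$0\le\|\Pi_0u\|^2-\|\Pi_ju\|^2=|\chi|_1^2\lesssim h_j^2|u|_1^2.\tag{4.8}$$

The form $\|\Pi_ju\|^2$ involves the inverse of the Neumann stiffness matrix on $P_j$. Replace this inverse by $O(\log J)$ symmetric multigrid V-cycles [7]. The resulting form $\Theta_j$ on $U_j$ satisfies

$$(1-1/J)\|\Pi_ju\|^2\le\Theta_j(u)\le\|\Pi_ju\|^2\le\|u\|^2,$$

and a product with it costs $O(N_j\log J)$. Define

$$
\begin{aligned}
H_j^*(u)&=t4^j|u|_1^2+\alpha\|u\|^2+h^{-2}\|\Pi_0u\|^2+F_j(u),\\
H_j(u)&=t4^j|u|_1^2+\alpha\|u\|^2+h^{-2}\Theta_j(u)+\tilde F_j(u).
\end{aligned}
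$$

By (4.6) and (2.2), $H_j^*\le H_{j+1}^*\le4H_j^*$ and $W_*\lesssim H_0^*\lesssim tW_*$. By (4.7), (4.8) and $t\ge J$, we have $H_j\approx_{O(1/J)}H_j^*$ on $U_j$. So (4.2) holds, and Theorem 4.2 applies. ∎

## 5. Computational costs

For (S1) and (S2) we take $t=J$ and $F_j=F$, and let $\tilde F_j$ be the restriction of $F$ to $U_j$. Then (4.6) and (4.7) hold by (3.3), and only the cost of a product is at issue. By (A1), each $T_a$ is nonzero on $O(1)$ basis functions of $U_j$. These values are tabulated in the setup.

### 5.1. Filaments

**Lemma 5.1.** *In case (S1), after a setup of cost $O(NJ)$, a solve with $\hat K$ costs $O(m)$ and $\tau_j\lesssim N_j+2^{-j}m$.*

*Proof.* A rooted tree decomposition of bounded width with $O(m)$ bags can be found in linear time [6]. By elimination from the leaves, a positive definite matrix with such a pattern is factored in linear time with linear fill. This applies to $\hat K$ and its principal submatrices.

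Fix $j$. We use a standard marking procedure, cf. [11]. Going from the leaves to the root, mark a bag whenever it and the unmarked bags connected to it from below number at least $2^j$. Then mark the least common ancestors of marked bags, which at most doubles their number. There are $O(2^{-j}m)$ marked bags. Each connected component of unmarked bags has fewer than $2^j$ members. It is adjacent to at most one marked bag above it and one below it.

Let $\mathcal X$ be the union of the marked bags. Call the components of the graph with $\mathcal X$ removed *pieces*. The bags meeting a given piece lie in one unmarked component. So a piece has $O(2^j)$ nodes, and its neighbors in $\mathcal X$ lie in two marked bags. Being connected, it has diameter $O(h_j)$ by (A1). It therefore interacts with $O(1)$ basis functions of $U_j$.

Eliminate the unknowns of all pieces from the form $K(v)+|Tu-Rv|_G^2$, $u\in U_j$. This takes $O(1)$ solves per piece, at total cost $O(m)$. The remaining matrix in $(u,v_{\mathcal X})$ has three blocks.

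* The $uu$ block couples basis functions at distance $O(h_j)$, so it has $O(N_j)$ nonzeros.
* In the mixed block each node of $\mathcal X$ is coupled only to basis functions at distance $O(h_j)$, so it has $O(|\mathcal X|)$ nonzeros.
* The $\mathcal X\mathcal X$ block is positive definite and has bounded treewidth. A tree decomposition is obtained by linking each marked bag to its nearest marked ancestor and adding that ancestor's nodes to it.

We factor the last block. The form $\tilde F_j$ is the Schur complement onto $u$, so a product with it costs $O(N_j+|\mathcal X|)$. ∎

### 5.2. Membranes

**Lemma 5.2.** *In case (S2), after a setup of cost $O(NJ)$, a solve with $\hat K$ costs $O(N)$ and $\sum_j2^j\tau_j\lesssim NJ$.*

*Proof.* Subgraphs of a fixed power of a planar graph of bounded degree have separators of size $O(\sqrt n)$. These are obtained by thickening planar separators. Generalized nested dissection [21] therefore factors block $i$ of $\hat K$ in $O(n_i^{3/2})$ operations. A solve then costs $O(n_i\log2n_i)$. Both quantities are $O(\rho_i^3)$, so their sums over $i$ are $O(N)$.

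The form $F$ is a sum over the components. A component with $\rho_i\le2^j$ interacts with $O(1)$ basis functions of $U_j$. Its contribution to $\tilde F_j$ is computed in the setup with $O(1)$ solves. The sum of these contributions has $O(N_j)$ nonzeros.

Each larger component is applied by one solve. Since $\rho_i\lesssim2^J$,

$$\sum_j2^j\tau_j\lesssim N_0+\sum_in_i\log(2n_i)\sum_{2^j<\rho_i}2^j\lesssim N_0+J\sum_i\rho_i^3\lesssim NJ .\qquad∎$$

### 5.3. Networks

On a general graph exact elimination creates too much fill. Along with the viscosity, we therefore increase the resistance of the network to rotation from level to level. Locally the network then reduces to scalar graph Laplacians, which can be sparsified.

The necessary tools are proved in Appendix A. We write $\tilde O$ for bounds up to a factor $\log^{O(1)}N$.

**Lemma 5.3.** *In case (S3) with $K=\Phi$, there are forms satisfying (4.6) and (4.7) with $t=J^2$ and $\tau_j=\tilde O(N_j+2^{-j}m)$. With probability at least $1-1/N$, these forms and an operator $Z$ as in Lemma 3.3 are constructed at cost $\tilde O(N)$. A product with $Z$ costs $\tilde O(N)$.*

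*Proof.* The matrix $\hat K=\Phi+\sum_a\gamma_a|v_a|^2_{x_a,h}$ is a frame, so Proposition A.4 supplies $Z$.

Regard $\bar u_a$ as a constant rigid motion. With $\ell_j=Jh_j$, define

$$F_j(u)=\min_v\Big(\sum_{e=ab}k_e|v_a-v_b|^2_{x_e,\ell_j}+\sum_a\gamma_a|v_a-\bar u_a|^2_{x_a,\ell_j}\Big).\tag{5.1}$$

The first part of (4.6) follows from (2.4). The form $F$ differs from $F_0$ in two ways: it has length $h$ in place of $Jh$, and $\omega_a-\bar\omega_a$ in place of $\omega_a$ in the second sum. By (A2) and the inverse inequality, $\sum_a\gamma_ah^2|\bar\omega_a|^2\lesssim|u|_1^2$. The rest of (4.6) follows.

Fix $j$. We pass from $F_j$ to $\tilde F_j$ in three steps.

*Step 1: one fluid velocity per cube.* By Lemma A.3 there is a partition into cubes of side $\simeq h_j$ that cuts $O(2^{-j}m)$ edges. In each cube $\square$ containing nodes, choose one node $b$ and set $z_\square=\bar u_b$. Let $F_j'$ be (5.1) with each $\bar u_a$ replaced by the value $z_{\square(a)}$ of its cube.

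The weights in a cube sum to $O(h^{-2}h_j^d)$. For $u\in U_j$, inverse inequalities on $\mathcal T_j$ therefore give

$$\sum_a\gamma_a|\bar u_a-z_{\square(a)}|^2\lesssim4^j|u|_1^2,\qquad\sum_a\gamma_a|z_{\square(a)}|^2\lesssim h^{-2}\|u\|^2.\tag{5.2}$$

The square root of (5.1) is a seminorm of $(\bar u_a)_a$, bounded by $(\sum_a\gamma_a|\bar u_a|^2)^{1/2}$. Hence $|\sqrt{F_j'(u)}-\sqrt{F_j(u)}|\lesssim2^j|u|_1$. By Young's inequality,

$$|F_j'(u)-F_j(u)|\lesssim J^{-1}\big(J^24^j|u|_1^2+F_j(u)\big).$$

*Step 2: condensation.* Introduce for each of these cubes a hub node with motion $z_\square$. The form minimized in $F_j'$ is then a frame in which every node is joined to its hub. Move the anchors of these edges, and of all uncut edges, to the centers of their cubes. By (2.4) the frame changes by a factor $e^{O(1/J)}$.

Apply Lemma A.2 with $\eta=1/J$ and one group per cube. We retain the ground, the hubs and the ends of the cut edges. The result is a frame $\Psi(v,z)$ with $\tilde O(N_j+2^{-j}m)$ edges such that

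$$\min_v\Psi(v,z)\approx_{O(1/J)}F_j'(u),\qquad\Psi(0,z)\lesssim h^{-2}\|u\|^2 .$$

The second bound follows from (5.2) by giving the eliminated nodes the motion zero.

*Step 3: inexact minimization.* The block $\Psi_{vv}$ is obtained by identifying the hubs with the ground. It is a frame of length $\ell_j$. It is positive definite because every node was joined to a hub. Proposition A.4 with $\zeta=h^2$ gives an approximate inverse $Z_j$. We set

$$\tilde F_j(u)=z^\top\big(\Psi_{zz}-\Psi_{zv}Z_j\Psi_{vz}\big)z .$$

Then $\tilde F_j(u)\le\Psi(0,z)\lesssim h^{-2}\|u\|^2$, and

$$0\le\tilde F_j(u)-\min_v\Psi(v,z)\le h^2\Psi(0,z)\lesssim|u|_1^2 .$$

Together the three steps prove (4.7) and the cost bounds. For springs the same proof applies with the rotations omitted. ∎

### 5.4. Proof of Theorem 2.1

By Theorem 3.1 it suffices to realize operators equivalent to $Q^{-1}$ and $W^{-1}$. For $Q^{-1}$ we use $G$ and one Neumann V-cycle, scaled by $h^{-2}$. Using this operator in $A_0+B^\top Q^{-1}B$ gives a form $\tilde W\simeq W$ whose products cost $O(N)$.

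In cases (S1) and (S2), Lemmas 5.1 and 5.2 give $\sum_j2^j\tau_j\lesssim NJ$. Insert $Z=\hat K^{-1}$ into Lemma 3.3, and replace $W_*^{-1}$ by the operator $X_0$ of Proposition 4.3. This yields a preconditioner for $\tilde W$ with condition number $O(J^2)$ and cost $O(NJ^{3/2})$. By (2.1), $O(J)$ Chebyshev steps give an operator equivalent to $W^{-1}$. Its cost is $O(NJ^{5/2})$, and $J\lesssim\log N$.

In case (S3) we make the same construction with $\Phi$ in place of $K$, using Lemma 5.3. Replacing $K$ by $\Phi$ changes $W$ by at most a factor $\sigma^2$. The resulting preconditioner for $\tilde W$ has condition number $O(\sigma^2J^3)$ and cost $\tilde O(N)$. Now $O(\sigma J^{3/2})$ Chebyshev steps complete the proof. ∎

**Remark 5.4.** If the pressure is omitted, the terms with $\Pi_j$ and $\Theta_j$ disappear and the proofs are otherwise unchanged. The theorem therefore also covers the model problem of [16] in two and three dimensions. By Korn's inequality it covers fibers in a clamped homogeneous compressible elastic body as well, with constants depending on the Poisson ratio.

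## 6. Conclusions

We have shown that Stokes flow coupled to dense filaments, packed membranes or spring and beam networks can be preconditioned uniformly at nearly linear cost, under assumptions (A1)–(A4) and (S1)–(S3). For beam networks the cost carries the slenderness factor $\sigma$. The multilevel analysis uses only the bound (3.3), which holds for every positive semidefinite structure. The particular class enters through the cost of the coarse operators.

The results concern exact arithmetic. We have not carried out numerical experiments or optimized the logarithmic factors. Convection, graded meshes and large viscosity jumps are not covered. It also remains open whether cost $O(N)$ is attainable for filaments of arbitrary density.

## Appendix A. Condensation of frames

Graph techniques were applied to stiffness matrices in [8, 17], at costs superlinear by a power of the size. We need a nearly linear bound and derive it from the following known results.

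All graphs below have $\tilde O(N)$ edges, and $1/\eta\le\log^{O(1)}N$. Each randomized call is run with failure probability $N^{-c}$. We take $c$ large enough for a union bound over the polynomially many calls.

**Theorem A.1.** *Let $\mathcal L$ be the Laplacian of a connected graph with $n$ edges and positive weights. Let $\mathcal X$ be a nonempty set of nodes, $\mathcal I$ its complement, and $0<\eta\le1/2$. At cost $\tilde O(n)$ one can construct:*

1. *a Laplacian on $\mathcal X$ with $\tilde O(|\mathcal X|)$ edges that is $\approx_\eta$ to the Schur complement of $\mathcal L$ onto $\mathcal X$* [9, Theorem 2.2];
2. *a symmetric operator, equivalent to $\mathcal L_{\mathcal{II}}^{-1}$ with absolute constants, whose application costs $\tilde O(n)$* [25, 18].

**Lemma A.2.** *Let $\Psi$ be a frame with $n$ edges and let $0<\eta\le1/4$. Let $\mathcal X$ be a set of nodes that contains the ground and meets every component. Suppose the edges are divided into a set $\mathcal E$ with both ends in $\mathcal X$, and into groups. The edges of a group have a common anchor, and each node outside $\mathcal X$ meets one group only. Let $\mathcal X_i$ be the nodes of $\mathcal X$ met by group $i$.*

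*Then at cost $\tilde O(n)$ one can construct a frame $\Psi^+$ on $\mathcal X$ that is $\approx_\eta$ to the minimum of $\Psi$ over the other nodes. It consists of $\mathcal E$ and, for each $i$, of $\tilde O(|\mathcal X_i|-1)$ edges within $\mathcal X_i$ that have the anchor of group $i$.*

*If $\Psi$ is positive definite, one also obtains operators $Y\ge0$ and $E$ with*

$$\Psi^{-1}\approx_{O(\eta)}Y+E(\Psi^+)^{-1}E^\top .$$

*Products with $Y$, $E$ and $E^\top$ cost $\tilde O(n)$.*

*Proof.* Group $i$ contributes $\mathcal L_i\otimes G_i$. Here $\mathcal L_i$ is a scalar Laplacian and $G_i$ is the matrix of the common norm on rigid motions. Minimization replaces $\mathcal L_i$ by its Schur complement onto $\mathcal X_i$, and the minimizer is the componentwise harmonic extension $E_i^*$. Part 1 of Theorem A.1, applied to each component of each group, gives $\Psi^+$.

For the last claim, fix a group and drop the index. We first construct a crude extension $E^0$. Contract $\mathcal X$ to one node and take a maximum weight spanning tree. After the contraction is undone, each node is joined by a tree path to one root in $\mathcal X$. Let $E^0x$ copy the value at that root.

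Suppose the ends of an edge $e$ have different roots. The two tree paths and $e$ form a path between these roots. By maximality of the tree, all weights on this path are at least $k_e$. By the Cauchy–Schwarz inequality, $e$ contributes at most $n\,\mathcal L(E^*x)$ to $\mathcal L(E^0x)$. Hence

$$|E^0x-E^*x|_{\mathcal L}\le|E^0x|_{\mathcal L}\le n|E^*x|_{\mathcal L}.$$

Part 2 of Theorem A.1 and (2.1) give an approximate inverse $Y$ of $\mathcal L_{\mathcal{II}}$ with $\zeta=\eta/n$. Extend it by zero and put $E=(I-Y\mathcal L)E^0$. Then $E-E^*=(I-Y\mathcal L)(E^0-E^*)$, so

$$|(E-E^*)x|_{\mathcal L}\le\eta|E^*x|_{\mathcal L}.$$

Now assemble the global $Y$ from the blocks $Y_i\otimes G_i^{-1}$, and the global extensions $E$, $E^*$ from $E_i\otimes I$, $E_i^*\otimes I$. Every $v$ can be written uniquely as $Ex+y$ with $y=0$ on $\mathcal X$, and

$$\Psi(v)=\Psi(E^*x)+\Psi\big(y+(E-E^*)x\big)\approx_{O(\eta)}\Psi^+(x)+y^\top Y^{-1}y ,$$

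where $Y$ is inverted on the nodes outside $\mathcal X$. Inverting both forms proves the claim. ∎

**Lemma A.3.** *Let a graph in $\mathbb R^d$ have $n$ edges, each of length at most $s$. There are nested partitions $\mathcal Q_j$ into half-open cubes of side $2^js$ such that at most $d2^{-j}n$ edges have their ends in different cubes of $\mathcal Q_j$.*

*Proof.* In each coordinate direction start with the hyperplanes at the multiples of $s$. Each edge is cut by at most one of them. At every step keep every second hyperplane, choosing the alternative that cuts fewer edges. ∎

Edges to the ground are never regarded as cut.

**Proposition A.4.** *Let $\Phi$ be a positive definite frame of length $\ell$ with $n$ edges. Suppose each anchor lies within $O(\ell)$ of those ends of its edge that are not the ground. At cost $\tilde O(n)$ one can construct a symmetric $Z$ with $(1-\zeta)\Phi^{-1}\le Z\le\Phi^{-1}$, whose application costs $\tilde O(n\log(2/\zeta))$.*

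*Proof.* Scale space so that $\ell\simeq1$ and all edges have length at most one. Let $L=\lceil\log_2(dn)\rceil+4$. Take the partitions of Lemma A.3 with $s=1$, and let $\mathcal E_j$ be the set of edges cut by $\mathcal Q_j$. Then $\mathcal E_L$ is empty.

Let $\Phi_0$ be $\Phi$ with each anchor moved to an end of its edge and with length $L$. By (2.4), $\Phi\lesssim\Phi_0\lesssim L^2\Phi$.

We construct positive definite frames $\Phi_j$ of length $2^jL$. Each consists of $\mathcal E_j$ and of edges whose anchor and ends, apart from the ground, lie in a single cube of $\mathcal Q_j$. Given $\Phi_j$, double its length and move the anchors of all edges outside $\mathcal E_{j+1}$ to the centers of their cubes in $\mathcal Q_{j+1}$. By (2.4) the resulting frame $\Psi_j$ satisfies

$$e^{-O(1/L)}\Phi_j\le\Psi_j\le4e^{O(1/L)}\Phi_j .$$

Apply Lemma A.2 with $\eta=1/L$ and one group per cube, retaining the ground and the ends of $\mathcal E_{j+1}$. These nodes meet every component because $\Psi_j$ is positive definite. Set $\Phi_{j+1}=\Psi_j^+$. This frame has the required form and $\tilde O(2^{-j}n)$ edges, and $\Phi_L$ has no unknowns.

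After multiplication by $4e^{O(1/L)}$, the operator $Y+E\Phi_{j+1}^{-1}E^\top$ of Lemma A.2 satisfies (4.1) with $H_j=\Phi_j$. Lemma 4.1 gives a preconditioner for $\Phi$ with condition number $O(L^3)$ and cost $\sum_{j\le L}2^j\,\tilde O(2^{-j}n)=\tilde O(n)$. The claim follows from (2.1). ∎

## References

1. D. N. Arnold, F. Brezzi, and M. Fortin, *A stable finite element for the Stokes equations*, Calcolo, 21 (1984).
2. D. N. Arnold, R. S. Falk, and R. Winther, *Preconditioning in H(div) and applications*, Math. Comp., 66 (1997).
3. O. Axelsson and P. S. Vassilevski, *Algebraic multilevel preconditioning methods I*, Numer. Math., 56 (1989).
4. M. Benzi, M. Feder, L. Heltai, and F. Mugnaioni, *A unified variational framework for augmented Lagrangian preconditioning of saddle point systems: applications to mixed-dimensional and fictitious domain methods*, arXiv:2610.30357.
5. A. P. S. Bhalla, M. G. Knepley, M. F. Adams, R. D. Guy, and B. E. Griffith, *Scalable smoothing strategies for a geometric multigrid method for the immersed boundary equations*, arXiv:1612.02208.
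6. H. L. Bodlaender, *A linear-time algorithm for finding tree-decompositions of small treewidth*, SIAM J. Comput., 25 (1996).
7. D. Braess, *Finite Elements*, 3rd ed., Cambridge University Press, 2007.
8. S. I. Daitch and D. A. Spielman, *Support-graph preconditioners for 2-dimensional trusses*, arXiv:cs/0703119.
9. D. Durfee, R. Kyng, J. Peebles, A. B. Rao, and S. Sachdeva, *Sampling random spanning trees faster than matrix multiplication*, STOC 2017; arXiv:1611.07451.
10. M. Firmbach, I. Steinbrecher, A. Popp, and M. Mayr, *Modified augmented Lagrangian preconditioning for mixed-dimensional beam-solid coupling*, arXiv:2606.06035.
11. F. V. Fomin, D. Lokshtanov, S. Saurabh, and M. Zehavi, *Kernelization*, Cambridge University Press, 2019.
12. C. Gruninger and B. E. Griffith, *Coupling-aware Vanka smoothing for multigrid preconditioning of the implicit immersed boundary equations*, arXiv:2608.14310.
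13. R. D. Guy, B. Philip, and B. E. Griffith, *Geometric multigrid for an implicit-time immersed boundary method*, Adv. Comput. Math., 41 (2015).
14. F. Hellman, A. Målqvist, and M. Mosquera, *Well-posedness and finite element approximation of mixed dimensional partial differential equations*, arXiv:2212.14387.
15. M. Kuchta, K.-A. Mardal, and M. Mortensen, *Preconditioning trace coupled 3d-1d systems using fractional Laplacian*, arXiv:1612.03574.
16. M. Kuchta, M. Nordaas, J. C. G. Verschaeve, M. Mortensen, and K.-A. Mardal, *Efficient preconditioners for saddle point systems with trace constraints coupling 2D and 1D domains*, arXiv:1605.07198.
17. R. Kyng, R. Peng, R. Schwieterman, and P. Zhang, *Incomplete nested dissection*, STOC 2018; arXiv:1805.09442.
18. R. Kyng and S. Sachdeva, *Approximate Gaussian elimination for Laplacians: fast, sparse, and simple*, FOCS 2016.
19. R. Kyng and P. Zhang, *Hardness results for structured linear systems*, FOCS 2017; arXiv:1705.02944.
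20. M. Li, G. L. Miller, and R. Peng, *Iterative row sampling*, FOCS 2013.
21. R. J. Lipton, D. J. Rose, and R. E. Tarjan, *Generalized nested dissection*, SIAM J. Numer. Anal., 16 (1979).
22. J. Lottes, *Optimal polynomial smoothers for multigrid V-cycles*, Numer. Linear Algebra Appl., 30 (2023).
23. K.-A. Mardal and R. Winther, *Preconditioning discretizations of systems of partial differential equations*, Numer. Linear Algebra Appl., 18 (2011).
24. C. S. Peskin, *The immersed boundary method*, Acta Numer., 11 (2002).
25. D. A. Spielman and S.-H. Teng, *Nearly linear time algorithms for preconditioning and solving symmetric, diagonally dominant linear systems*, SIAM J. Matrix Anal. Appl., 35 (2014).
26. Q. Xin, Y. Xie, and S. Gong, *A geometry-robust Nečas-type inequality for Stokes preconditioning*, arXiv:2611.11442.
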